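\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[a4paper,inner=3cm,outer=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\e{\mathrm{e}}
\def\iu{\mathrm{i}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\F{\mathcal F}
\def\tol{\mathrm{tol}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Incomplete orthogonalization in augmented Krylov methods:
Lanczos-type convergence below a step size threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KIOPS algorithm evaluates linear combinations of $\varphi$-function actions of a matrix $A$ through the exponential of a non-Hermitian augmented matrix, and it orthogonalizes each Krylov vector against only two predecessors. The available a priori bounds for this process need a number of steps proportional to $\norm{A}$. We prove that, in exact arithmetic and below a step size threshold, it has the square root behavior of the Hermitian Lanczos method. Let the field of values of $A$ lie in $[-\alpha,0]+\iu[-\varepsilon,\varepsilon]$, and let the appended block of columns have norm $\zeta$. If $\tau(\zeta+\varepsilon\log(2+\tau\alpha))$ is below a small absolute constant, then the error after $m$ steps with step size $\tau$, for a unit starting vector, is at most $11\sqrt{2+\tau\alpha}\,\exp(-m^2/(2(\tau\alpha+m+1)))$. Nothing is assumed about the computed basis or the Ritz values. For Hermitian negative semidefinite $A$ and a normalized off-diagonal block, a bounded number of substeps therefore gives the complexity of the Lanczos method, up to a logarithm. We also show that the restriction on $\tau\varepsilon$ is necessary, up to its constant and its logarithm. Once $\tau\varepsilon$ exceeds a large absolute constant, the error for large $\tau\alpha$ can be exponentially large after a number of steps proportional to $\tau\alpha$, even for normal $A$.
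\end{abstract}

\section{Introduction}\label{sect:intro}

Each step of an exponential integrator for a stiff system $y'=Ay+g(t,y)$, with $A\in\C^{n\times n}$ large and sparse, requires vectors of the form
\begin{equation}\label{eq:comb}
	y=\varphi_0(A)b_0+\varphi_1(A)b_1+\cdots+\varphi_s(A)b_s,
	\qquad \varphi_k(z)=\sum_{j=0}^\infty\frac{z^j}{(j+k)!};
\end{equation}
see~\cite{hoos10}. We assume that $b_s\neq0$. The vector $y$ consists of the first $n$ entries of $\e^Kc$, where
\begin{equation}\label{eq:K}
	K=\begin{bmatrix}A&B\\0&J_s(0)\end{bmatrix},\qquad
	B=[b_s,\ldots,b_1],\qquad
	c=\begin{bmatrix}b_0\\e_s\end{bmatrix},
\end{equation}
and $J_s(0)$ is the nilpotent Jordan block of order $s$~\cite{alhi11,grt18}. The widely used KIOPS algorithm of Gaudreault, Rainwater, and Tokman~\cite{grt18} combines this augmentation with two further devices. It divides $[0,1]$ into substeps of length $\tau$, and it replaces the Arnoldi process by Saad's \emph{incomplete orthogonalization procedure} (IOP)~\cite{saad80} of length two.

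Liu and Schweitzer~\cite{lisc26} recently set out to explain the good performance of KIOPS. They bound the error of the best polynomial approximation to~\eqref{eq:comb} in terms of a set that is only slightly larger than the field of values $\F(A)$ when the latter is close to the origin, and that does not depend on the $b_j$. This shows that the Krylov space of $K$ contains a good approximation. Their analysis and experiments leave out incomplete orthogonalization and substepping, and so it remains to decide whether KIOPS finds such an approximation. The question arises even for Hermitian $A$. Since $K$ is not Hermitian, the computed basis need not be orthogonal, and the computed tridiagonal matrix $H_m$ is not a compression of $K$. No field of values is known in advance to contain its eigenvalues.

The benchmark is the Lanczos method. For a Hermitian matrix with spectrum in $[-\alpha,0]$, its error for the exponential at time $\tau$ is at most $10\exp(-4m^2/(5\tau\alpha))$ when $\sqrt{\tau\alpha}\le m\le\tau\alpha/2$~\cite[Thm.~2]{holu97}. Convergence thus starts after about $\sqrt{\tau\alpha}$ steps. We know of no comparable result for IOP. Its use for the exponential was studied by Koskela~\cite{kosk15} and by Vo and Sidje~\cite{vosi17}. The a priori bound quoted for KIOPS in~\cite[Eq.~(34)]{grt18} involves $\norm{\tau K}^m/m!$, and becomes useful only when $m$ is of order $\tau\alpha$. Palitta, Schweitzer, and Simoncini~\cite{pss25} compare the truncated and the full Arnoldi approximations in terms of quantities that depend on the computed basis. One can also regard the skew-Hermitian part of $K$ as a rounding error and use the theory of the finite precision Lanczos method~\cite{chen26,dgk98,mms18,paig80}. That theory multiplies the perturbation by a power of $m$, so that the admissible step size shrinks like a power of the stiffness, even for Hermitian $A$.

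In this paper we prove a Lanczos-type bound for IOP and determine, up to a constant and a logarithm, how the skew-Hermitian part of $A$ limits the step size. Suppose that
\begin{equation}\label{eq:rect}
	\F(A)\subseteq[-\alpha,0]+\iu[-\varepsilon,\varepsilon],
\end{equation}
and that the block formed by the last $s$ columns of $K$ has norm at most $\zeta$. We show in Theorem~\ref{thm:aug} that the condition
\begin{equation}\label{eq:step}
	\tau\bigl(2\zeta+\varepsilon\log_2(4+2\tau\alpha)\bigr)\le10^{-4}
\end{equation}
implies, for every starting vector $c$ and every $m\ge2$, that the IOP approximation satisfies
\begin{equation}\label{eq:main}
	\norm[\big]{\e^{\tau K}c-\norm{c}V_m\e^{\tau H_m}e_1}
	\le 11\sqrt{2+\tau\alpha}\,
	\exp\Bigl(-\frac{m^2}{2(\tau\alpha+m+1)}\Bigr)\norm{c}.
\end{equation}
The same bound holds for the error estimate by which KIOPS accepts a step. The constant in~\eqref{eq:step} is small and has not been optimized. The point is that for Hermitian $A$ and normalized $B$ the condition involves none of $\alpha$, $n$, $s$, $m$, or the $b_j$. Conversely, Theorem~\ref{thm:lower} shows that when $\tau\varepsilon$ is a sufficiently large constant, IOP can have an exponentially large error at a number of steps proportional to $\tau\alpha$, long after the full Arnoldi method has converged. Substepping is thus needed for the square root behavior in general, and not only to limit storage.

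The remaining sections are arranged as follows. Section~\ref{sect:iop} recalls IOP and reduces its error to the growth of one real polynomial. Section~\ref{sect:shift} controls the loss of orthogonality in the few directions that matter for this growth. Section~\ref{sect:bounds} proves the error bound and specializes it to KIOPS. The necessity of a step size restriction is the subject of Section~\ref{sect:lower}, and Section~\ref{sect:concl} concludes. We work in exact arithmetic, $\norm{\cdot}$ is the $2$-norm, and we write $z-M$ for $zI-M$.

\section{Incomplete orthogonalization}\label{sect:iop}

Given a square matrix $M$ and a unit vector $v_1$, IOP of length two sets $v_0=0$ and computes
\begin{equation}\label{eq:iop}
	a_j=v_j^*Mv_j,\qquad \gamma_j=v_{j-1}^*Mv_j,\qquad
	\beta_jv_{j+1}=Mv_j-a_jv_j-\gamma_jv_{j-1},
\end{equation}
where $\beta_j\ge0$ normalizes $v_{j+1}$; see~\cite[Alg.~2]{grt18}. Any three consecutive vectors among $v_1,v_2,\ldots$ are orthonormal. With $V_m=[v_1,\ldots,v_m]$ we have
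\[
	MV_m=V_mH_m+\beta_mv_{m+1}e_m^*,
\]
where $H_m$ is tridiagonal with diagonal $a_1,\ldots,a_m$, subdiagonal $\beta_1,\ldots,\beta_{m-1}$, and superdiagonal $\gamma_2,\ldots,\gamma_m$. Replacing $M$ by $\tau M-\lambda$ with $\tau>0$ leaves the $v_j$ unchanged and replaces $H_m$ by $\tau H_m-\lambda$. Variation of constants gives the usual defect representation of the error~\cite{bgh13,jak20},
\begin{equation}\label{eq:defect}
	\e^{tM}v_1-V_m\e^{tH_m}e_1=\int_0^t\xi(t-r)\,\e^{rM}v_{m+1}\,\mathrm dr,
	\qquad \xi(t):=\beta_me_m^*\e^{tH_m}e_1 .
\end{equation}
If $\beta_j=0$ for some $j\le m$, the process stops with the exact result and there is nothing to bound. We therefore fix $m$ and assume that $\beta_1,\ldots,\beta_m>0$. The analysis also uses step $m+1$, with $v_{m+2}=0$ if $\beta_{m+1}=0$. We put $\beta_0=0$.

\subsection{A real symmetric companion matrix}

Write $M=S+N$ with $S$ Hermitian and $N$ skew-Hermitian, and assume that
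\begin{equation}\label{eq:standing}
	-\alpha I\le S\le0,\qquad \norm{N}\le\mu .
\end{equation}
Let $T_j$ be the real symmetric tridiagonal matrix with diagonal $\re a_1,\ldots,\re a_j$ and off-diagonal $\beta_1,\ldots,\beta_{j-1}$.

\begin{lemma}\label{lem:local}
For $j\le m+1$,
\[
	|\gamma_j-\beta_{j-1}|\le2\mu,\qquad \norm{H_j-T_j}\le3\mu,\qquad
	\lambda_{\min}(T_j)\ge-1.4\alpha-4\mu .
\]
\end{lemma}
\begin{proof}
Since $\beta_{j-1}=v_{j-1}^*M^*v_j$, we have $\gamma_j-\beta_{j-1}=2v_{j-1}^*Nv_j$. Together with $|\im a_j|\le\mu$, this gives the first two bounds. Next,
\[
	|a_k+\alpha/2|^2+\beta_k^2+|\gamma_k|^2=\norm{(M+\alpha/2)v_k}^2\le(\alpha/2+\mu)^2 .
\]
The absolute row sums of $T_j+\alpha/2$ are therefore at most $\sqrt3(\alpha/2+\mu)+2\mu$, and the last bound follows.
\end{proof}

Let $\chi_j(z)=\det(z-T_j)$ and $\chi_0=1$. For real $z>\lambda_{\max}(T_{m+1})$ and $1\le j\le m+1$, define
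\[
	\delta_j=\frac{\chi_j}{\chi_{j-1}},\qquad \nu_j=\frac{\mathrm d\delta_j}{\mathrm dz},\qquad
	\kappa_j=\frac{\nu_j}{\delta_j},\qquad
	\Lambda_j=\sum_{k=1}^j\kappa_k=\tr\,(z-T_j)^{-1}.
\]
The $\delta_j$ are the pivots of the positive definite matrix $z-T_{m+1}$. We have $\delta_1=z-\re a_1$, $\nu_1=1$, and
\[
	\delta_j=z-\re a_j-\beta_{j-1}^2/\delta_{j-1},\qquad
	\nu_j=1+(\beta_{j-1}/\delta_{j-1})^2\nu_{j-1}.
\]
Hence $0<\delta_j\le z+\alpha$, the function $\delta_j$ is increasing, and $\nu_j$ is positive and nonincreasing. The polynomials $P_j=\chi_j/(\beta_1\cdots\beta_j)$, $0\le j\le m$, satisfy $P_j(T_{m+1})e_1=e_{j+1}$. Moreover,
\begin{equation}\label{eq:uhat}
	\widehat u:=\delta_j(z-T_j)^{-1}e_j=\frac{[P_0(z),\ldots,P_{j-1}(z)]^T}{P_{j-1}(z)},
	\qquad \norm{\widehat u}^2=\nu_j .
\end{equation}
The first identity is the three-term recurrence of the $P_k$. The second follows by differentiating $e_j^*(z-T_j)^{-1}e_j=1/\delta_j$.

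One large value of $P_m$ is enough to make the error small.

\begin{lemma}\label{lem:laplace}
For every $z>\max\{0,\lambda_{\max}(T_m)\}$,
\[
	\norm{\e^Mv_1-V_m\e^{H_m}e_1}\le\rho_m:=\int_0^1|\xi(t)|\,\mathrm dt\le\frac{\e^{z+2\mu}}{P_m(z)} .
\]
\end{lemma}
\begin{proof}
The first inequality follows from~\eqref{eq:defect} and $\norm{\e^{rM}}\le1$. Let $\widehat H$ be $T_m$ with $2\mu$ added to each superdiagonal entry. Its diagonal is the real part of that of $H_m$, and its other entries dominate those of $H_m$ in modulus. The Lie product formula, applied to the diagonal and off-diagonal parts, gives $|\e^{tH_m}|\le\e^{t\widehat H}$ entrywise for $t\ge0$.

The matrix $\widehat H$ is diagonally similar to a symmetric one with off-diagonal entries $\sqrt{\beta_j(\beta_j+2\mu)}\in[\beta_j,\beta_j+\mu]$. Its ordered eigenvalues therefore exceed those of $T_m$ by at most $2\mu$. With $\hat z=z+2\mu$ we obtain
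\[
	\rho_m\le\e^{\hat z}\int_0^\infty\e^{-\hat zt}\beta_me_m^*\e^{t\widehat H}e_1\,\mathrm dt
	=\e^{\hat z}\frac{\beta_1\cdots\beta_m}{\det(\hat z-\widehat H)}\le\frac{\e^{\hat z}}{P_m(z)}.\qedhere
\]
\end{proof}

\section{Loss of orthogonality at real shifts}\label{sect:shift}

Throughout this section we assume~\eqref{eq:standing} and, more precisely, that
\begin{equation}\label{eq:assume}
\begin{gathered}
	N=N_0+Z-Z^*,\qquad N_0^*=-N_0,\\
	\norm{N_0}\log_2(2+2\alpha)+2\norm{Z(I-S)^{1/2}}\le\mu\le10^{-4}.
\end{gathered}
\end{equation}
This implies $\norm N\le\mu$. In the application, $N_0$ comes from $A$ and $Z$ from the augmentation.

We will not try to show that $V_m$ is well conditioned, or that the eigenvalues of $T_m$ stay near $[-\alpha,0]$. We work instead to the right of these eigenvalues, wherever they are. Call a shift $z$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
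	z\ge1,\qquad z>\lambda_{\max}(T_{m+1}),\qquad \Lambda_{m+1}(z)\le60 .
\end{equation}
The use of the trace of a resolvent as a barrier is borrowed from~\cite{bss12}. The admissible shifts form an interval $[z_*,\infty)$, and either $z_*=1$ or $\Lambda_{m+1}(z_*)=60$. Our aim is to show that in the second case $P_m$ grows very fast between $z_*$ and $2z_*$. In other words, the eigenvalues can move far to the right only when the error is already small.

\subsection{Pivots and direction vectors}

Set $g_1=0$, $p_0=0$, $\omega_0=0$, and $g_j=\gamma_j/d_{j-1}$ for $j\ge2$, where
\[
	d_j=z-a_j-\beta_{j-1}g_j,\qquad p_j=v_j+g_jp_{j-1},\qquad \omega_j=1+|g_j|^2\omega_{j-1}.
\]
The $d_j$ are the pivots of $z-H_{m+1}$. Up to scaling, the $p_j$ are the direction vectors of Saad's DIOM(2) method~\cite{saad84} for the matrix $z-M$. Induction with~\eqref{eq:iop} gives
\begin{equation}\label{eq:direction}
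	(z-M)p_j=d_jv_j-\beta_jv_{j+1}.
\end{equation}
These quantities are well defined and close to their counterparts for $T_j$.

\begin{lemma}\label{lem:compare}
If $z$ is admissible and $j\le m+1$, then $d_j\ne0$ and
\[
	0.9\nu_j\le\omega_j\le1.1\nu_j,\qquad \omega_j/|d_j|\le1.1\kappa_j,\qquad |d_j-\delta_j|\le4\mu\nu_j .
\]
\end{lemma}
\begin{proof}
Let $R=(z-T_j)^{-1}$ and $F=H_j-T_j$. Then $R$ is positive definite and $\norm R\norm F\le60\cdot3\mu\le0.018$. Hence every $z-H_j$ is nonsingular, so all pivots exist and are nonzero. From
\[
	1/d_j=e_j^*R^{1/2}(I-R^{1/2}FR^{1/2})^{-1}R^{1/2}e_j,\qquad \norm{R^{1/2}e_j}^2=1/\delta_j,
\]
we get $|\delta_j/d_j-1|\le0.019$. The vector $u=d_j(z-H_j)^{-1}e_j$ has entries $g_{k+1}\cdots g_j$, $1\le k\le j$, so $\norm u^2=\omega_j$. With $\widehat u$ from~\eqref{eq:uhat}, we have $u=(d_j/\delta_j)(I-RF)^{-1}\widehat u$. Thus $0.92\le\omega_j/\nu_j\le1.078$, which gives the first two claims. Both $u$ and $\widehat u$ have last entry $1$, so $d_j=\widehat u^T(z-T_j-F)u=\delta_j-\widehat u^TFu$. This gives the third.
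\end{proof}

We measure the loss of orthogonality by only two numbers for each step and shift,
\[
	x_j=v_j^*p_j-1,\qquad f_j=p_j^*(z-M)p_j-d_j .
\]
For Hermitian $M$ both vanish, by the classical identities of the conjugate gradient method~\cite{hest52}. That local orthogonality forces recurrences on such quantities is the principle behind Paige's analysis~\cite{paig80}; see also~\cite{stti02}. Here the recurrences are as follows.

\begin{lemma}\label{lem:rec}
We have $x_1=f_1=0$. For $2\le j\le m+1$ and $r_j=g_jp_{j-1}$,
\begin{align}
	d_{j-1}x_j&=\overline{d_{j-1}}\,x_{j-1}-\overline{f_{j-1}}+(\gamma_j-\beta_{j-1})v_j^*p_{j-1},\label{eq:recx}\\
	\norm{p_j}^2&=1+2\re x_j+|g_j|^2\norm{p_{j-1}}^2,\label{eq:recp}\\
	f_j&=|g_j|^2f_{j-1}+\overline{g_j}(\gamma_j-\beta_{j-1})-2r_j^*Nv_j .\label{eq:recf}
\end{align}
\end{lemma}
\begin{proof}
Multiplying~\eqref{eq:direction} for $j-1$ by $p_{j-1}^*$ and conjugating gives $\beta_{j-1}v_j^*p_{j-1}=\overline{d_{j-1}}x_{j-1}-\overline{f_{j-1}}$. Since $d_{j-1}x_j=\gamma_jv_j^*p_{j-1}$, we obtain~\eqref{eq:recx}. Equation~\eqref{eq:recp} follows from $p_j=v_j+r_j$ and $x_j=v_j^*r_j$. Finally, \eqref{eq:direction} and $M=M^*+2N$ yield
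\begin{align*}
	v_j^*(z-M)p_j&=d_j,\\
	r_j^*(z-M)v_j&=\bigl((z-M)r_j\bigr)^*v_j-2r_j^*Nv_j=-\overline{g_j}\beta_{j-1}-2r_j^*Nv_j,\\
	r_j^*(z-M)r_j&=|g_j|^2(d_{j-1}+f_{j-1})=\overline{g_j}\gamma_j+|g_j|^2f_{j-1}.
\end{align*}
The sum of these three identities is~\eqref{eq:recf}.
\end{proof}

The difficulty lies in the last term of~\eqref{eq:recf}. We need it to act like $O(\mu)$, but the Cauchy--Schwarz inequality only gives $2\mu\norm{r_j}$, and $\norm{r_j}$ can grow like a power of $\alpha$.

\subsection{Spectral separation of basis and direction vectors}

Comparing two shifts removes this factor. With $G=z-S$, the next lemma says that, for any level $\eta\ge z$, the part of $v_j$ at eigenvalues of $G$ below $\eta$ and the part of $p_j$ at eigenvalues above $\eta$ have norms whose product is bounded.

\begin{lemma}\label{lem:two}
Let $z$ be admissible, $\eta\ge z$, and $j\le m+1$. Suppose that $|x_j|\le1/4$ and $|f_j|\le68\mu\norm{p_j}^2$ at both shifts $z$ and $z+\eta$. Put $v=v_j$, $p=p_j(z)$, and $\Delta=d_j(z+\eta)-d_j(z)$. Then
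\begin{gather}
	z\norm p^2\le4|\Delta|,\label{eq:double}\\
	\bigl(\eta\,v^*(G+\eta)^{-1}v\bigr)\bigl(p^*G(G+\eta)^{-1}p\bigr)\le6 .\label{eq:sep}
\end{gather}
\end{lemma}
\begin{proof}
Let $q=p_j(z+\eta)$ and $w=q-p$. Subtracting the two instances of~\eqref{eq:direction} gives
\begin{equation}\label{eq:diff}
	(z+\eta-M)q-(z-M)p=\Delta v,\quad\text{that is,}\quad (G+\eta)q-Gp=\Delta v+Nw .
\end{equation}
Define
\[
	\Xi=w^*Gw+\eta\norm q^2=p^*Gp+q^*(G+\eta)q-2\re q^*Gp .
\]
Since $G\ge zI$ and $\eta\ge z\ge1$, we have $\Xi\ge z(\norm w^2+\norm q^2)$. Hence
\begin{equation}\label{eq:Xi}
	\norm w^2\le\Xi,\qquad z\norm p^2\le2\Xi,\qquad \norm p^2+\norm q^2\le3\Xi .
\end{equation}
By~\eqref{eq:diff}, $q^*Gp=q^*(z+\eta-M)q-\Delta q^*v+q^*Np$. Inserting this and the definition of $f_j$, we find
\begin{align*}
	\Xi&=\re\bigl(\Delta(2q^*v-1)+f_j(z)-f_j(z+\eta)-2q^*Np\bigr)\\
	&\le\tfrac32|\Delta|+69\mu(\norm p^2+\norm q^2)\le\tfrac32|\Delta|+\tfrac14\Xi .
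\end{align*}
Thus $\Xi\le2|\Delta|$, and~\eqref{eq:double} follows from~\eqref{eq:Xi}. In particular $\Delta\neq0$, because $|v^*p|\ge3/4$.

Expanding the square and using $G^2(G+\eta)^{-1}=G-\eta G(G+\eta)^{-1}$ shows that
\[
	\norm[\big]{(G+\eta)^{-1/2}\bigl((G+\eta)q-Gp\bigr)}^2+\eta\,p^*G(G+\eta)^{-1}p=\Xi .
\]
The second term is therefore at most $2|\Delta|$. From the first term, \eqref{eq:diff}, and~\eqref{eq:Xi}, we get $|\Delta|\,\norm{(G+\eta)^{-1/2}v}\le(1+\mu)\sqrt\Xi$, so that $v^*(G+\eta)^{-1}v\le3/|\Delta|$. The product of these two bounds is~\eqref{eq:sep}.
\end{proof}

To use~\eqref{eq:sep}, we split $N$ into triangular parts with respect to the spectrum of $S$. This is a block form of the classical triangular truncation~\cite{gokr70}, and it is the only place where the logarithm in~\eqref{eq:assume} is needed.

\begin{lemma}\label{lem:split}
For each $z\ge1$ there is a matrix $Y$ with $N=Y-Y^*$ and $\norm Y\le\mu$ such that $|p^*Yv|\le6\mu$ for all vectors $p$ and $v$ that satisfy~\eqref{eq:sep} for every $\eta\ge z$.
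\end{lemma}
\begin{proof}
Let $E_k$, $k\ge0$, be the spectral projector of $G$ for $[2^kz,2^{k+1}z)$, and let $E_{\le k}=E_0+\cdots+E_k$. The $E_k$ sum to $I$, and at most $\log_2(2+2\alpha)$ of them are nonzero. Define
\[
	Y=Z+\sum_kE_kN_0\bigl(E_{\le k}-\tfrac12E_k\bigr).
\]
Then $Y-Y^*=N$, and $\norm Y\le\mu$ by~\eqref{eq:assume}. For $\eta=2^{k+1}z$ we have
\[
	E_{\le k}\le2\eta(G+\eta)^{-1},\qquad E_k\le3G(G+\eta)^{-1},
\]
so~\eqref{eq:sep} gives $\norm{E_kp}\norm{E_{\le k}v}\le6$. Each term of the sum thus contributes at most $6\norm{N_0}$ to $|p^*Yv|$. Similarly,
\[
	(I-S)^{-1}\le2z(G+z)^{-1},\qquad I\le2G(G+z)^{-1},
\]
so~\eqref{eq:sep} with $\eta=z$ gives $\norm p\norm{(I-S)^{-1/2}v}\le5$. Hence $|p^*Zv|\le5\norm{Z(I-S)^{1/2}}$, and the claim follows from~\eqref{eq:assume}.
\end{proof}

\subsection{Uniform control at admissible shifts}

We can now bound $x_j$ and $f_j$ with constants that do not grow with $j$.

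\begin{theorem}\label{thm:control}
For every admissible $z$ and every $j\le m+1$,
\begin{equation}\label{eq:control}
	|x_j|\le38\mu\Lambda_{j-1}\le\tfrac14,\qquad
	\tfrac12\omega_j\le\norm{p_j}^2\le\tfrac32\omega_j,\qquad |f_j|\le31\mu\omega_j ,
\end{equation}
where $\Lambda_0=0$.
\end{theorem}
\begin{proof}
We use induction on $j$, for all admissible shifts at once. We add to the claim the bound $|p_j^*Yv_j|\le6\mu$, where $Y=Y(z)$ is the matrix of Lemma~\ref{lem:split}. The case $j=1$ is clear, so let $j\ge2$.

By~\eqref{eq:recx}, Lemmas~\ref{lem:local} and~\ref{lem:compare}, and $\omega_{j-1}\ge1$,
\[
	|x_j|\le|x_{j-1}|+\frac{31\mu\omega_{j-1}+2\mu\norm{p_{j-1}}}{|d_{j-1}|}
	\le|x_{j-1}|+34\mu\frac{\omega_{j-1}}{|d_{j-1}|}\le|x_{j-1}|+38\mu\kappa_{j-1}.
\]
This proves the first claim, since $38\cdot60\mu<1/4$. The second then follows from~\eqref{eq:recp}.

For $f_j$ we first apply the Cauchy--Schwarz inequality in the last step only. We have $2|g_j|\le\omega_j$ and $2\norm{r_j}\le1+\norm{r_j}^2\le\frac32\omega_j$, so~\eqref{eq:recf} gives
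\[
	|f_j|\le34\mu\omega_j\le68\mu\norm{p_j}^2 .
\]
This holds at all admissible shifts, and $z+\eta$ is admissible whenever $z$ is. Lemma~\ref{lem:two} therefore applies for every $\eta\ge z$, and Lemma~\ref{lem:split} gives $|p_j^*Yv_j|\le6\mu$.

It remains to recover the constant $31$. Put $r_1=0$. From $N=Y-Y^*$ and $p_k=v_k+r_k$ we obtain
\[
	-r_k^*Nv_k=p_k^*Y^*p_k-r_k^*Y^*r_k-2\re(p_k^*Yv_k)+v_k^*Yv_k .
\]
The first two terms telescope in~\eqref{eq:recf}. Indeed, the numbers $\widehat f_k=f_k-2p_k^*Y^*p_k$, with $\widehat f_0=0$, satisfy
\[
	\widehat f_k=|g_k|^2\widehat f_{k-1}+\overline{g_k}(\gamma_k-\beta_{k-1})-4\re(p_k^*Yv_k)+2v_k^*Yv_k ,
	\qquad 1\le k\le j .
\]
Let $u_k=|g_{k+1}\cdots g_j|$, so that $u_0=0$, $u_{k-1}=|g_k|u_k$, and $\sum_{k=1}^ju_k^2=\omega_j$. Then
\[
	|\widehat f_j|\le\sum_{k=1}^ju_k^2\,(2\mu|g_k|+26\mu)
	=2\mu\sum_{k=1}^ju_{k-1}u_k+26\mu\omega_j\le28\mu\omega_j .
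\]
Hence $|f_j|\le28\mu\omega_j+2\mu\norm{p_j}^2\le31\mu\omega_j$.
\end{proof}

The following consequence concerns the companion matrix alone.

\begin{corollary}\label{cor:growth}
For every admissible $z$ we have $z\kappa_j(z)\le3$ for all $j\le m+1$, and
\begin{equation}\label{eq:growth}
	P_m(2z)\ge P_m(z)\exp\bigl(z\Lambda_m(z)/12\bigr).
\end{equation}
\end{corollary}
\begin{proof}
We have $\re(d_j+f_j)=p_j^*Gp_j\ge z\norm{p_j}^2$. Lemma~\ref{lem:compare} and~\eqref{eq:control} therefore give $\delta_j\ge(0.45z-39\mu)\nu_j\ge z\nu_j/3$, which is the first claim. Next, \eqref{eq:double} with $\eta=z$ gives $|d_j(2z)-d_j(z)|\ge0.1125\,z\nu_j(z)$. Since $\delta_j$ is increasing and $\nu_j$ is nonincreasing, Lemma~\ref{lem:compare} yields
\[
	\delta_j(2z)-\delta_j(z)\ge(0.1125z-8\mu)\nu_j(z)\ge z\nu_j(z)/9 .
\]
As $\log(1+t)\ge3t/4$ on $[0,1/3]$, it follows that $\log(\delta_j(2z)/\delta_j(z))\ge z\kappa_j(z)/12$. Summing over $j\le m$ proves~\eqref{eq:growth}.
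\end{proof}

\section{Convergence bounds}\label{sect:bounds}

We first state the error bound for a general matrix.

\begin{theorem}\label{thm:general}
Let $M=S+N$, where $S$ is Hermitian with $-\alpha I\le S\le0$ and $N$ satisfies~\eqref{eq:assume}. Then, for every unit vector $v_1$ and every $m\ge2$,
\[
	\norm{\e^Mv_1-V_m\e^{H_m}e_1}\le\rho_m\le10\sqrt{1+\alpha}\,\exp\Bigl(-\frac{m^2}{2(\alpha+m)}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $z$ be admissible. By~\eqref{eq:uhat}, $\sum_{k=0}^mP_k(z)^2=\nu_{m+1}P_m(z)^2$. By Corollary~\ref{cor:growth}, $\nu_{m+1}\le3\delta_{m+1}/z\le3(1+\alpha)$. If $\pi$ is a polynomial of degree at most $m$, its coefficient vector in the basis $P_0,\ldots,P_m$ is $\pi(T_{m+1})e_1$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{eq:christoffel}
	|\pi(z)|\le\sqrt{3(1+\alpha)}\,\norm{\pi(T_{m+1})}\,P_m(z).
\end{equation}
We derive two bounds for $\rho_m$, one for small $z_*$ and one for large $z_*$.

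By Lemma~\ref{lem:local}, the spectrum of $T_{m+1}$ lies in $[z_*-W,z_*]$ with $W=1.4\alpha+2z_*$. Let $\pi$ be the Chebyshev polynomial of degree $m$ for this interval. Choose $z=z_*+W\sinh^2\phi$, where $\tanh\phi=m/(W+m)$. Then $\pi(z)=\cosh2m\phi$, and
\[
	2m\phi-W\sinh^2\phi\ge\frac{2m^2}{W+m}-\frac{m^2}{W+2m}\ge\frac{m^2}{W+m}.
\]
Lemma~\ref{lem:laplace} and~\eqref{eq:christoffel} give
\begin{equation}\label{eq:bound1}
	\rho_m\le3.5\sqrt{1+\alpha}\,\exp\Bigl(z_*-\frac{m^2}{W+m}\Bigr).
\end{equation}

If $z_*>1$, then $\Lambda_{m+1}(z_*)=60$, and so $z_*\Lambda_m(z_*)\ge60z_*-3$. By~\eqref{eq:growth}, and~\eqref{eq:christoffel} with $\pi=1$, we have $P_m(2z_*)\ge\e^{5z_*-1/4}/\sqrt{3(1+\alpha)}$. Lemma~\ref{lem:laplace} with $z=2z_*$ now gives
\begin{equation}\label{eq:bound2}
	\rho_m\le3\sqrt{1+\alpha}\,\e^{-3z_*}.
\end{equation}

Put $L=m^2/(2(\alpha+m))$, so that $L\le m/2$. If $z_*=1$, then $W+m\le2(\alpha+m)$, and the claim follows from~\eqref{eq:bound1} because $3.5\e<10$. If $1<z_*\le L/3$, then $W+m\le1.4(\alpha+m)$, and the exponent in~\eqref{eq:bound1} is at most $L/3-10L/7\le-L$. In the remaining case $z_*>\max\{1,L/3\}$, and we use~\eqref{eq:bound2}.
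\end{proof}

\subsection{Augmented matrices}

The appended columns act only on the last $s$ coordinates, on which the Hermitian part is small. They can therefore be put into the term $Z$ of~\eqref{eq:assume}, which carries no logarithm. We allow arbitrary blocks, so that the result covers every choice of basis in the framework of~\cite[Sect.~3]{lisc26}.

\begin{theorem}\label{thm:aug}
Let $A$ satisfy~\eqref{eq:rect}. Let $B\in\C^{n\times s}$ and $J\in\C^{s\times s}$ be arbitrary, and let
\[
	K=\begin{bmatrix}A&B\\0&J\end{bmatrix},\qquad \norm*{\begin{bmatrix}B\\J\end{bmatrix}}\le\zeta .
\]
Apply IOP to $K$ with $v_1=c/\norm c$, where $c\neq0$. If $\tau>0$ satisfies~\eqref{eq:step}, then~\eqref{eq:main} holds for every $m\ge2$. The right-hand side of~\eqref{eq:main} also bounds the error estimate
\begin{equation}\label{eq:est}
	\norm c\,\tau\beta_m\,|e_m^*\varphi_1(\tau H_m)e_1|
\end{equation}
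of~\cite[Eq.~(36)]{grt18}.
\end{theorem}
\begin{proof}
Write $K=\diag(A,0)+U$. Then $\norm U\le\zeta$ and $U=U\Pi$, where $\Pi=\diag(0,I_s)$. Let $M=\tau K-\tau\zeta$. Since $2\tau\zeta\le1$, its Hermitian part satisfies $-(\tau\alpha+1)I\le S\le0$. Its skew-Hermitian part is $N_0+Z-Z^*$ with $N_0=\frac\tau2\diag(A-A^*,0)$ and $Z=\frac\tau2U$. We have $\norm{N_0}\le\tau\varepsilon$ and
\[
	\norm{Z(I-S)^{1/2}}^2\le\tfrac14\tau^2\zeta^2\norm{\Pi(I-S)\Pi}\le\tfrac14\tau^2\zeta^2(1+2\tau\zeta)\le\tau^2\zeta^2 .
\]
Thus~\eqref{eq:step} implies~\eqref{eq:assume}, with $\tau\alpha+1$ in place of $\alpha$. Let $\xi$ and $\rho_m$ refer to $M$. The error in~\eqref{eq:main} is at most $\e^{\tau\zeta}\rho_m\norm c$. So is~\eqref{eq:est}, which equals $\norm c\,|\int_0^1\e^{t\tau\zeta}\xi(t)\,\mathrm dt|$. Theorem~\ref{thm:general} completes the proof.
\end{proof}

\subsection{KIOPS specialization}

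For the matrix~\eqref{eq:K} as it stands, Theorem~\ref{thm:aug} applies with $\zeta=1+\norm B$. The dependence on $B$ is removed by a scaling of the kind proposed in~\cite[Sect.~2]{alhi11}: replace $B$ by $B/\varrho$ and $e_s$ by $\varrho e_s$, where $\varrho=\norm B$. Then $\zeta=3/2$ is permitted, and
\[
	\e^{tK}c=\begin{bmatrix}y(t)\\ \varrho\,\e^{tJ_s(0)}e_s\end{bmatrix},\qquad
	y(t)=\sum_{j=0}^st^j\varphi_j(tA)b_j .
\]
In each substep KIOPS starts IOP from the current approximation of $y(t)$, completed by the exact lower block. We consider $k$ equal substeps of $m$ IOP steps each, and we write $\norm b^2=\sum_{j=0}^s\norm{b_j}^2$.

\begin{corollary}\label{cor:cost}
Let $A$ satisfy~\eqref{eq:rect}, let $B$ be scaled as above, and let $0<\tol\le1$. Put
\[
	k=\bigl\lceil10^4\bigl(3+\varepsilon\log_2(4+2\alpha)\bigr)\bigr\rceil,\qquad
	\ell=\log\frac{55k\sqrt{2+\alpha}}{\tol},
\]
and $m=\lceil2\ell+\sqrt{2(1+\alpha/k)\ell}\,\rceil$. Then $k$ substeps of length $1/k$ approximate~\eqref{eq:comb} with error at most $\tol\norm b$, and in each of them the estimate~\eqref{eq:est} is at most $\tol\norm b/k$. The total number of products with $A$, and of inner products, is
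\[
	O\bigl(\sqrt{\alpha k\ell}+k\ell\bigr).
\]
For Hermitian $A$, where we take $\varepsilon=0$, this is $O\bigl(\sqrt{\alpha\ell_0}+\ell_0\bigr)$ with $\ell_0=\log((2+\alpha)/\tol)$. The implied constants are absolute.
\end{corollary}
\begin{proof}
The step size $\tau=1/k$ satisfies~\eqref{eq:step}, and $m^2\ge2(\tau\alpha+m+1)\ell$. The factor multiplying $\norm c$ in~\eqref{eq:main} is thus at most $\tol/(5k)$. Since $\norm{\varphi_j(tA)}\le1/j!$ and $\varrho\le\norm b$, each block of $\e^{tK}c$ has norm at most $2\norm b$ for $0\le t\le1$.

Suppose that the error after $i<k$ substeps is at most $i\,\tol\norm b/k$. The next starting vector then has norm at most $5\norm b$. The next local error and its estimate are therefore at most $\tol\norm b/k$. The earlier error is multiplied by the contraction $\e^{\tau A}$, and the claim follows by induction.
\end{proof}

In particular, all these substeps pass the acceptance test of~\cite[Sect.~3.5]{grt18} with the absolute tolerance $\tol\norm b$. For Hermitian $A$, substepping can be avoided altogether by a different scaling of the auxiliary coordinates. The price is an additional term $O(s)$ in $\ell_0$.

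\begin{corollary}\label{cor:single}
Let $A$ be Hermitian with spectrum in $[-\alpha,0]$. In~\eqref{eq:K}, replace $B$, $J_s(0)$, and $e_s$ by $BD$, $\theta J_s(0)$, and $D^{-1}e_s$, where $\theta=10^{-5}$ and $D=\diag(\theta,\theta^2,\ldots,\theta^s)/\norm B$. Then, for $m\ge2$, the first $n$ entries of $\norm cV_m\e^{H_m}e_1$ approximate~\eqref{eq:comb} with error at most
\[
	11\,\theta^{-s}\sqrt{2+\alpha}\,\exp\Bigl(-\frac{m^2}{2(\alpha+m+1)}\Bigr)\norm b .
\]
\end{corollary}
\begin{proof}
The replacement is a similarity transformation by $\diag(I_n,D)$, so it preserves the first block of $\e^Kc$. Apply Theorem~\ref{thm:aug} with $\tau=1$, $\varepsilon=0$, and $\zeta=2\theta$, and note that $\norm c\le\theta^{-s}\norm b$.
\end{proof}

\section{Necessity of a step size restriction}\label{sect:lower}

The full Arnoldi method needs no condition like~\eqref{eq:step}. For fixed $\varepsilon$, the rectangle~\eqref{eq:rect} lies in a Bernstein ellipse for $[-\alpha,0]$ with parameter $1+O(\alpha^{-1/2})$. The standard field-of-values bound~\cite[Eq.~(2.3)]{lisc26} and the Chebyshev series of the exponential then give any fixed accuracy in $O(\sqrt\alpha)$ steps. This fails for IOP. We take $\tau=1$, since only the product $\tau A$ matters.

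\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. If $C^2\le\varepsilon\le\alpha/C$, then there are a real normal matrix $A$ satisfying~\eqref{eq:rect} and a real unit vector $v_1$ such that IOP applied to $A$ and $v_1$ gives
\[
	\norm{\e^Av_1-V_m\e^{H_m}e_1}\ge\e^{\alpha/100}
	\qquad\text{whenever}\quad C\alpha/\varepsilon\le m\le\alpha/C .
\]
\end{theorem}

For any $m$ between $C^2$ and $\alpha/C$, the theorem can be applied with $\min\{\alpha,\varepsilon m/C\}$ in place of $\alpha$. The worst-case error over the class~\eqref{eq:rect} therefore exceeds $1$ for every such $m$. The failure also carries over to~\eqref{eq:K}, for any $s$ and $B$. Indeed, $K$ acts as $A$ on $\C^n\oplus\{0\}$, and IOP depends continuously on its starting vector in the absence of breakdown, so it suffices to take for $b_0$ a large multiple of $v_1$.

\subsection{The example}

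Let $S$ be the weighted adjacency matrix of a cycle whose edge weights repeat the pattern $2,2,1,1$. Its order $n_0$ is a multiple of $4$, and we consider only $m<n_0/2$. The cycle is bipartite, with two classes of equal size. On the class of vertices lying between two equal weights, $S^2-5$ acts as $3\Sigma+2\Gamma$. Here $\Sigma$ is diagonal with alternating entries $\pm1$, and $\Gamma$ is the adjacency matrix of an unweighted cycle. Since $\Sigma\Gamma=-\Gamma\Sigma$, the square of this matrix is $9+4\Gamma^2$, whose spectrum lies in $[9,25]$. On the other class $S^2$ has the same eigenvalues. Hence
\begin{equation}\label{eq:gap}
	\text{the spectrum of $S^2$ lies in }[0,2]\cup[8,10].
\end{equation}

We identify $\R^{2n_0}$ with $\C^{n_0}$, equipped with the \emph{real} inner product $\langle u,v\rangle=\re u^*v$. For small $\eta>0$, we apply IOP to the real normal operator $M=S+\iu\eta$ and to $v_1=e_1$.

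The map that conjugates a vector and changes its sign on the class not containing vertex $1$ is orthogonal, fixes $v_1$, and anticommutes with $M$. By induction it maps $v_j$ to $(-1)^{j-1}v_j$, and $a_j=0$ for all $j$. Furthermore, $\beta_1\cdots\beta_jv_{j+1}$ is a monic polynomial of degree $j$ in $S$ applied to $e_1$. Its entry at vertex $j+1$ is a product of $j$ consecutive edge weights. Thus there is no breakdown, and for $\eta\le1$,
\begin{equation}\label{eq:cap}
	\beta_1\cdots\beta_j\ge2^{j/2-1},\qquad \beta_j\le\norm M\le\sqrt{11},\qquad j\le m .
\end{equation}

Put $\iota_j=\langle v_{j+1},\iu v_j\rangle$ and $\sigma_j=\langle v_{j+1},Sv_j\rangle$, so that $\iota_0=\sigma_0=0$, $|\iota_j|\le1$, and $|\sigma_j|\le\sqrt{10}$. Then $\beta_j=\sigma_j+\eta\iota_j$ and $\gamma_{j+1}=\sigma_j-\eta\iota_j$. By~\eqref{eq:iop},
\begin{equation}\label{eq:SJ}
	\iu v_j=\iota_jv_{j+1}-\iota_{j-1}v_{j-1}+w_j,\qquad
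	Sv_j=\sigma_jv_{j+1}+\sigma_{j-1}v_{j-1}-\eta w_j,
\end{equation}
where $w_j$ is orthogonal to $v_{j-1}$, $v_j$, and $v_{j+1}$. The identities $\norm{\iu v_j}=1$ and $\langle Sv_j,\iu v_j\rangle=0$ now give
\begin{equation}\label{eq:mono}
	\iota_j^2+\iota_{j-1}^2=1-\norm{w_j}^2,\qquad \sigma_j\iota_j=\eta\sum_{k=1}^j\norm{w_k}^2 .
\end{equation}
The next result shows that a Ritz value leaves $\F(M)$, whose rightmost points have real part at most $\sqrt{10}\approx3.16$, by a distance that is independent of $\eta$.

\begin{proposition}\label{pro:ritz}
There are absolute constants $\eta_0>0$ and $C_0$ such that, for $0<\eta\le\eta_0$ and $C_0/\eta\le m<n_0/2$, the eigenvalues of $H_m$ are real, have modulus at most $2\sqrt{10}$, and the largest is at least $3.3$.
\end{proposition}
\begin{proof}
We first check signs. We have $\iota_1=\eta/\beta_1$ and $\beta_1^2\ge2$, so $\sigma_1>\eta\iota_1>0$ for small $\eta$. By~\eqref{eq:cap}, $\beta_2\ge1/4$, and then~\eqref{eq:mono} gives $\iota_2=O(\eta)$. Hence $\norm{w_1}^2+\norm{w_2}^2>1$, and $\sigma_j\iota_j>\eta\iota_j^2$ for $j\ge2$. As $\beta_j>0$, this forces $\sigma_j>\eta\iota_j>0$ for all $j\le m$. Thus $H_m$ is similar to the symmetric tridiagonal matrix $\widetilde H$ with zero diagonal and off-diagonal entries $\sqrt{\beta_j\gamma_{j+1}}\in[\sigma_j-\eta,\sigma_j]$. This proves the first two claims.

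Let $\vartheta>0$ be a small absolute constant, to be fixed at the end, and let $\eta\le\vartheta$. We look for an index $j$ such that
\begin{equation}\label{eq:good}
	\beta_j\beta_{j+1}\ge\tfrac85,\qquad 52\le j\le m-52,\qquad \norm{w_k}\le\vartheta\ \text{ for }|k-j|\le51 .
\end{equation}
By~\eqref{eq:cap}, $\prod_{j<m}\beta_j\beta_{j+1}\ge2^m/44$, and each factor is at most $11$. If $h$ indices satisfy the first condition, then $11^h(8/5)^m\ge2^m/44$. Hence $h\ge m/20$ for $m\ge40$. By~\eqref{eq:mono}, $\sum_{k\le m}\norm{w_k}^2\le\sqrt{10}/\eta$. At most $104+103\sqrt{10}/(\eta\vartheta^2)$ indices therefore violate the other two conditions. So~\eqref{eq:good} holds for some $j$ if $C_0$ is large enough in terms of $\vartheta$.

Fix this $j$. In what follows $|k-j|\le50$, and all implied constants are absolute. By~\eqref{eq:mono},
\[
	\iota_k^2+\iota_{k\pm1}^2=1+O(\vartheta),\qquad \sigma_k\iota_k=\sigma_j\iota_j+O(\vartheta).
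\]
Since $\sigma_j\sigma_{j+1}\ge8/5-O(\vartheta)$, both $\sigma_j$ and $\sigma_{j+1}$ are at least $1/2$. One of $\iota_j$ and $\iota_{j+1}$ is at least $0.7$. Hence $\sigma_k\iota_k\ge1/3$ and $\iota_k\ge1/10$ throughout the window. It follows that $\iota_k$, and then also $\sigma_k$, is $2$-periodic in the window up to $O(\vartheta)$.

Applying the first relation in~\eqref{eq:SJ} twice gives
\[
	-v_j=\iota_j\iota_{j+1}(v_{j+2}+v_{j-2})-v_j+O(\vartheta),
\]
so $v_{j+2}+v_{j-2}=O(\vartheta)$. Applying the second relation twice then gives
\[
	S^2v_j=(\sigma_j^2+\sigma_{j+1}^2)v_j+O(\vartheta).
\]
Thus $\sigma_j^2+\sigma_{j+1}^2$ lies within $O(\vartheta)$ of the spectrum of $S^2$. It is at least $2\sigma_j\sigma_{j+1}\ge3.2-O(\vartheta)$, so by~\eqref{eq:gap} it is at least $8-O(\vartheta)$. Therefore $(\sigma_j+\sigma_{j+1})^2\ge11.2-O(\vartheta)$. The Rayleigh quotient of $\widetilde H$ at the indicator vector of $\{j-50,\ldots,j+50\}$ is then at least $\frac{100}{101}\sqrt{11.2}-O(\vartheta)$, which exceeds $3.3$ if $\vartheta$ is small enough.
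\end{proof}

\subsection{From the Ritz value to the error}

An outlying Ritz value need not affect the approximation; see~\cite{pss25}. In our example it does, because the defect has one sign.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=\alpha/7$, $\eta=\varepsilon/t$, and $n_0>2\alpha$, and set $A=t(M-\sqrt{10})$. Then~\eqref{eq:rect} holds. For large $C$ and $m$ in the stated range, $\eta\le7/C$ is small, $m\ge C_0/\eta$, and $t\ge2m$.

We apply~\eqref{eq:defect} to $M-\sqrt{10}$ at time $t$. Let $\theta_1\ge\cdots\ge\theta_m$ be the eigenvalues of the tridiagonal matrix for this operator. By Proposition~\ref{pro:ritz}, $1/8\le\theta_1\le4$ and $\theta_1-\theta_i\le13$. The Laplace transform of $\xi$ is $\beta_1\cdots\beta_m/\prod_i(z-\theta_i)$, so
\[
	\xi(r)=\beta_1\cdots\beta_m\,\e^{\theta_1r}\Phi(r),\qquad
	\Phi(r)=\int\exp\Bigl(-\sum_{i=2}^m(\theta_1-\theta_i)t_i\Bigr)\mathrm dt_2\cdots\mathrm dt_m ,
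\]
where the integral extends over $t_i\ge0$ with $t_2+\cdots+t_m\le r$. The function $\Phi$ is nonnegative and nondecreasing. Restricting the integral to the unit cube gives $\Phi(t)\ge\e^{-13m}$. Rescaling the variables gives $\Phi(t-1)\ge(1-1/t)^{m-1}\Phi(t)\ge\Phi(t)/2$. With~\eqref{eq:cap}, we conclude that $\xi(t)\ge\frac12\e^{t/8-13m}$ and
\[
	0\le\xi(t-r)\le\e^{-r/8}\xi(t)\quad(0\le r\le t),\qquad
	\xi(t-r)\ge\tfrac12\e^{-4}\xi(t)\quad(0\le r\le1).
\]

Now take the inner product of~\eqref{eq:defect} with $v=v_{m+1}$. We have
\[
	\langle v,\e^{r(M-\sqrt{10})}v\rangle=\cos(\eta r)\,v^*\e^{r(S-\sqrt{10})}v .
\]
This is at least $\e^{-7}/2$ for $r\le1$, nonnegative for $r\le1/\eta$, and at least $-1$ for all $r\ge0$. For small $\eta$, the norm of the error is therefore at least
\[
	\xi(t)\bigl(\tfrac14\e^{-11}-8\e^{-1/(8\eta)}\bigr)\ge\e^{-13}\xi(t)
	\ge\exp\Bigl(\frac\alpha{56}-\frac{13\alpha}C-14\Bigr).
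\]
Since $\alpha\ge C^3$, this exceeds $\e^{\alpha/100}$ when $C$ is large.
\end{proof}

\section{Conclusions}\label{sect:concl}

We have analyzed the approximation that KIOPS computes, including its incomplete orthogonalization, for matrices $A$ whose field of values lies in the closed left half-plane. Under the step size condition~\eqref{eq:step}, both the error and its estimate obey a bound of the same form as for the Hermitian Lanczos method; see Theorem~\ref{thm:aug}. For Hermitian $A$ and a normalized off-diagonal block, the condition does not depend on the stiffness or on the vectors $b_j$. A three-term recurrence then evaluates~\eqref{eq:comb} with a number of products of order $\sqrt\alpha$, up to logarithms; see Corollaries~\ref{cor:cost} and~\ref{cor:single}. For non-Hermitian $A$, the norm of the skew-Hermitian part limits the step size, and Theorem~\ref{thm:lower} shows that such a limit belongs to the method itself.

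Some questions remain. The sufficient and the necessary condition on $\tau\varepsilon$ differ by a factor $\log(2+\tau\alpha)$ and by a large constant. The value $10^{-4}$ should not be read as a practical recommendation. We have not shown that the restriction on $\tau\zeta$ is needed when $A$ is Hermitian. Finally, we have identified step sizes and dimensions that KIOPS accepts, but we have not analyzed the controller by which it searches for them, nor the effect of rounding errors.

\begin{thebibliography}{99}

\bibitem{alhi11}
A.~H. Al-Mohy and N.~J. Higham.
Computing the action of the matrix exponential, with an application to exponential integrators.
{\em SIAM J. Sci. Comput.}, 33(2):488--511, 2011.

\bibitem{bss12}
J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
{\em SIAM J. Comput.}, 41(6):1704--1721, 2012.

\bibitem{bgh13}
M.~A. Botchev, V.~Grimm, and M.~Hochbruck.
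Residual, restarting, and Richardson iteration for the matrix exponential.
{\em SIAM J. Sci. Comput.}, 35(3):A1376--A1397, 2013.

\bibitem{chen26}
T.~Chen.
A simple stability analysis of the Lanczos algorithm in finite precision arithmetic.
arXiv:2608.21268, 2026.

\bibitem{dgk98}
V.~Druskin, A.~Greenbaum, and L.~Knizhnerman.
Using nonorthogonal Lanczos vectors in the computation of matrix functions.
{\em SIAM J. Sci. Comput.}, 19(1):38--54, 1998.

\bibitem{grt18}
S.~Gaudreault, G.~Rainwater, and M.~Tokman.
KIOPS: A fast adaptive Krylov subspace solver for exponential integrators.
{\em J. Comput. Phys.}, 372:236--255, 2018.

\bibitem{gokr70}
I.~C. Gohberg and M.~G. Kre\u{\i}n.
{\em Theory and Applications of Volterra Operators in Hilbert Space}.
American Mathematical Society, Providence, RI, 1970.

\bibitem{hest52}
M.~R. Hestenes and E.~Stiefel.
Methods of conjugate gradients for solving linear systems.
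{\em J. Res. Nat. Bur. Standards}, 49(6):409--436, 1952.

\bibitem{holu97}
M.~Hochbruck and C.~Lubich.
On Krylov subspace approximations to the matrix exponential operator.
{\em SIAM J. Numer. Anal.}, 34(5):1911--1925, 1997.

\bibitem{hoos10}
M.~Hochbruck and A.~Ostermann.
Exponential integrators.
{\em Acta Numerica}, 19:209--286, 2010.

\bibitem{jak20}
T.~Jawecki, W.~Auzinger, and O.~Koch.
Computable upper error bounds for Krylov approximations to matrix exponentials and associated $\varphi$-functions.
{\em BIT}, 60:157--197, 2020.

\bibitem{kosk15}
A.~Koskela.
Approximating the matrix exponential of an advection-diffusion operator using the incomplete orthogonalization method.
In {\em Numerical Mathematics and Advanced Applications, ENUMATH 2013}, Springer, 2015, pages 345--353.

\bibitem{lisc26}
X.~Liu and M.~Schweitzer.
Field-of-values analysis of augmented Krylov methods for matrix $\varphi$-function actions.
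arXiv:2607.17819, 2026.

\bibitem{mms18}
C.~Musco, C.~Musco, and A.~Sidford.
Stability of the Lanczos method for matrix function approximation.
In {\em Proc. 29th ACM--SIAM Symposium on Discrete Algorithms}, 2018, pages 1605--1624.

\bibitem{paig80}
C.~C. Paige.
Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem.
{\em Linear Algebra Appl.}, 34:235--258, 1980.

\bibitem{pss25}
D.~Palitta, M.~Schweitzer, and V.~Simoncini.
Sketched and truncated polynomial Krylov methods: Evaluation of matrix functions.
{\em Numer. Linear Algebra Appl.}, 32, 2025. arXiv:2306.06481.

\bibitem{saad80}
Y.~Saad.
Variations on Arnoldi's method for computing eigenelements of large unsymmetric matrices.
{\em Linear Algebra Appl.}, 34:269--295, 1980.

\bibitem{saad84}
Y.~Saad.
Practical use of some Krylov subspace methods for solving indefinite and nonsymmetric linear systems.
{\em SIAM J. Sci. Statist. Comput.}, 5(1):203--228, 1984.

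\bibitem{stti02}
Z.~Strako\v{s} and P.~Tich\'y.
On error estimation in the conjugate gradient method and why it works in finite precision computations.
{\em Electron. Trans. Numer. Anal.}, 13:56--80, 2002.

\bibitem{vosi17}
H.~D. Vo and R.~B. Sidje.
Approximating the large sparse matrix exponential using incomplete orthogonalization and Krylov subspaces of variable dimension.
{\em Numer. Linear Algebra Appl.}, 24(3):e2090, 2017.

\end{thebibliography}

\end{document}
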